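# The Optimal Rate of Demand Learning Before an Unannounced Rush

Claude

*Autonomous unpublished manuscript*

We study dynamic pricing with finitely many prices and candidate demand models when prices change only on fixed dates and a period's traffic is revealed after its price is set. Any period may carry most of the season's customers. We therefore ask for the best exponential rate, per past customer, at which the probability of a wrong price can decay in all periods at once. Demand is stationary and follows a known one-parameter exponential family, and each model has a unique optimal price.

When the demand curves are ordered and traffic is light in all periods but one, we obtain the optimal rate explicitly. It is approached by a policy that walks along a ladder of prices, some of which may be optimal under no model. Policies that avoid such prices, including follow-the-leader and the adaptively robust policy of Chen et al. (2020), can lose a factor arbitrarily close to two in the rate. No fixed number of prices suffices, even for two models. When the arrival pattern is unrestricted, follow-the-leader with infrequent updates approaches the optimal rate on every instance, ordered or not. For normal demand, this second rate is the constant in the analysis of Chen et al., once irrelevant prices and pairs of models are discarded.

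*Key words*: dynamic pricing, demand learning, arrival patterns, error exponents, regret lower bounds

## 1. Introduction

A retailer that changes its price only on fixed dates commits to each price before knowing how many customers will see it. Chen, Nadarajah, Pakiman, and Jasin (2020), henceforth CNPJ, study demand learning in this environment. They consider finitely many candidate demand curves, each lying at least $c$ above or at least $c$ below the true curve, and propose the adaptively robust learning (ARL) policy. Their regret bound is proportional to the number of customers served through the period in which cumulative traffic reaches $\log(2MT\Psi(c))/\Psi(c)$. Here $M$ is total traffic, $T$ is the number of periods, and $\Psi(c)$ is the exponent in a concentration inequality. For normal demand with variance $v^2$, it equals $c^2/(8v^2)$.

We determine how far this exponent can be improved. Suppose a rush of order $M$ customers follows $a\log M$ earlier ones, and the probability of a wrong price decays at rate $\psi$ per past customer. The expected loss in the rush is then of order $M^{1-a\psi}$. A constant factor in the rate thus changes regret by a polynomial factor. The same probability is the chance of losing a fixed share of the season's revenue, so the rate also measures downside risk.

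If the date of the rush were known, the firm could experiment freely until then. When the date is unknown, each price must serve as both a decision and an experiment. The natural guess is that the best rate is the Chernoff information available at the optimal prices.

This guess is wrong. Consider a weak and a strong market, with optimal prices 1 and 5 and the following purchase probabilities for small $\varepsilon>0$.

**Table 1.** A two-model instance.

| Price | 1 | 2 | 5 |
|---|---|---|---|
| Weak market | $1/2$ | $\varepsilon$ | $\varepsilon$ |
| Strong market | $1-\varepsilon$ | $1-\varepsilon$ | $1/2$ |

Showing price 1 alone, or price 5 alone, to $t$ customers identifies the market with error probability roughly $2^{-t}$. Now consider a firm that follows the evidence. A purchase at price 1 mildly favors the strong market, and a refusal at price 5 mildly favors the weak one. An alternating run of these two outcomes keeps the firm undecided, and it has probability roughly $2^{-t/2}$ under either model. We show that no policy confined to prices 1 and 5 escapes this loss. The full rate is recovered by passing through price 2, which is optimal for neither market.

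### 1.1. Contributions

Our results concern stationary demand from a known one-parameter exponential family, with a unique optimal price for each model.

1. **An exact rate for a single rush.** Suppose the demand curves are ordered and all periods but one have $o(\log M)$ customers. We give an explicit formula for the optimal rate, for any finite numbers of models and prices (Theorem 2). A ladder policy that knows neither $M$ nor $T$ attains every smaller rate. The matching lower bound covers randomized policies that know both.

2. **The value of prices that are never optimal.** In the same setting, ARL with any threshold and follow-the-leader (FTL) post only prices that are optimal under some model. This restriction lowers the best attainable rate by a factor of at most two, and the factor two is sharp. The number of prices needed for optimality is unbounded, even with two Poisson models (Proposition 1).

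3. **Optimality of FTL for unrestricted arrivals.** Over all arrival patterns, FTL with infrequent updates attains every rate below the optimum, with no ordering assumption (Theorem 3). For normal demand, the optimum is $\Psi(c_{\rm all})$. Here $c_{\rm all}$ is the smallest demand gap, at a price optimal under some model, between two models with different optimal prices (Corollary 2).

### 1.2. Novelty and Related Literature

The closest work is CNPJ and its revision (Pakiman et al. 2025), whose stationary formulation we follow. Exponential learning under separation conditions also underlies results of Harrison et al. (2012), Broder and Rusmevichientong (2012), and Cheung et al. (2017). These papers need a sufficient exponent rather than the optimal one. Qiao and Wu (2026) bound regret for unstructured bandits and other problems with externally imposed batches.

Optimal exponents are classical in hypothesis testing (Chernoff 1952). With two hypotheses, a choice of experiments, and a known decision date, repeating one best experiment is optimal (Hayashi 2009, Nitinawarat et al. 2013). For more hypotheses, Nitinawarat et al. give upper and lower bounds. Bubeck et al. (2011) study the conflict between cumulative regret and the accuracy of a separate recommendation. In our problem the recommendation is the next experiment, and it must be accurate at every date. To our knowledge, the optimal rate under this constraint has not been determined before, even for two models.

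Our policy combines sequential likelihood-ratio tests (Wald 1945) with moves in the style of up-and-down designs (Dixon and Mood 1948) and noisy search with backtracking (Feige et al. 1994). Our lower bounds use the standard change of measure to a tilted distribution. The new elements are the bottleneck term in the rate, the condition that tells which prices can be adjacent on the ladder, and the argument that FTL is optimal for unrestricted arrivals.

## 2. Problem Formulation

A firm sells a product over periods $t\in[T]:=\{1,\dots,T\}$ using a finite set $\mathcal P$ of positive prices. The arrival pattern $\mathbf N=(N_1,\dots,N_T)$ consists of positive integers. It is fixed in advance but unknown to the firm. Let
$$S_t:=\sum_{u\le t}N_u,\qquad B_t:=\max_{u\le t}N_u,\qquad M:=S_T,$$
with $S_0=B_0=0$. Under model $k\in[m]$, a customer's mean demand at price $p$ is $\mu_k(p)$. Each period proceeds as follows:

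1. The firm chooses $p_t\in\mathcal P$, possibly at random, using earlier observations.
2. The $N_t$ customers arrive and their demands are realized.
3. The firm observes $N_t$ and these demands.

A policy may be told $M$ and $T$, as ARL is. The policies we construct use neither.

**Assumption 1.** There is a known regular one-parameter natural exponential family $\{F_y\}$, indexed by its mean, such that demands at price $p$ under model $k$ are independent draws from $F_{\mu_k(p)}$. Each model has a unique maximizer $p_k^*$ of $p\mu_k(p)$, and these maximizers are not all equal.

This assumption is in force throughout. It covers Bernoulli demand with means in $(0,1)$, Poisson demand with positive means, and normal demand with known variance. Let $\mathcal P^*:=\{p_1^*,\dots,p_m^*\}$.

A *sales level* is either a mean of the family or an endpoint of the range of means that has positive probability. In the latter case, $F_y$ denotes the point mass at $y$. Sample averages are almost surely sales levels. We write $\mathrm{kl}(y,\mu)$ for the Kullback–Leibler divergence $\mathrm{KL}(F_y\|F_\mu)$.

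**Assumption 2.** For every $p\in\mathcal P$, we have $\mu_1(p)\le\dots\le\mu_m(p)$.

If the separability assumption of CNPJ is to hold whichever model is true, it implies this ordering after relabeling. We do not require positive gaps, and we invoke Assumption 2 only where stated.

The regret of a policy is
$$\mathrm{Reg}(\mathbf N):=\max_{j\in[m]}\sum_{t=1}^T N_t\,\mathbb E_j\big[p_j^*\mu_j(p_j^*)-p_t\mu_j(p_t)\big].$$
The loss per customer from a wrong price lies between two positive constants. The instance is held fixed in all asymptotic statements.

**Definition 1.** A rate $\psi\ge0$ is *attainable* on a class of arrival patterns if some policy satisfies
$$\mathrm{Reg}(\mathbf N)\le M^{o(1)}\sum_{t=1}^T N_te^{-\psi S_{t-1}}\tag{1}$$
uniformly over the class as $M\to\infty$. The *optimal rate* is the supremum of the attainable rates.

The sum in (1) is at most $S_t+Me^{-\psi S_t}$ for every $t$. Up to the factor $M^{o(1)}$, guarantee (1) therefore implies a bound of the CNPJ type with $\psi$ in place of $\Psi(c)$. Under their assumptions, the concentration inequality in the proof of their Theorem 1 shows that their FTL policy attains the rate $\Psi(c)$ on all patterns.

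We study two classes. For the first, fix any function $\bar n(M)\ge1$ with $\bar n(M)=o(\log M)$. A *single-rush pattern* has at most $\bar n(M)$ customers in every period except possibly one. Ordinary periods are thus small relative to the volume needed to identify demand, while the date and size of the rush are arbitrary. We write $\Psi_{\rm rush}$ for the optimal rate on this class. The second class contains all patterns, and its optimal rate is $\Psi_{\rm all}$.

## 3. Learning Before a Single Rush

We define the candidate rate in §3.1, construct a policy that approaches it in §3.2, and show that it is optimal in §3.3.

### 3.1. The Bottleneck Rate

Let $f_k^p$ be the density of $F_{\mu_k(p)}$. For two models $k,k'$ and $s\in[0,1]$, define
$$C_s^{k,k'}(p):=-\log\int (f_k^p)^{1-s}(f_{k'}^p)^s,\qquad C^{k,k'}(p):=\max_s C_s^{k,k'}(p).$$
The second quantity is the Chernoff information at price $p$. The curve $s\mapsto C_s^{k,k'}(p)$ vanishes at $0$ and $1$, and it is strictly concave unless the two means coincide.

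For neighboring models, we abbreviate the superscript $(k,k+1)$ to $k$. We let $s^k(p)$ be the location of the peak, with $s^k(p):=1/2$ if the means coincide.

**Definition 2.** For each $k$ with $p_k^*\ne p_{k+1}^*$, let
$$\Psi_k:=\min\Big\{C^k(p_k^*),\ \ C^k(p_{k+1}^*),\ \ \min_{s^k(p_k^*)\le s\le s^k(p_{k+1}^*)}\ \max_{p\in\mathcal P}C_s^k(p)\Big\},\tag{2}$$
where a minimum over an empty range is $+\infty$. The *bottleneck rate* is $\Psi^*:=\min_k\Psi_k$.

The first two terms limit learning while the firm stays at one optimal price. The third limits learning while it moves between two. It is the lowest point of the upper envelope of all the curves, on the way from the peak for $p_k^*$ rightward to the peak for $p_{k+1}^*$.

For Poisson demand, this range is never empty. With $u=\log(\mu_{k+1}(p)/\mu_k(p))$, differentiation gives
$$s^k(p)=\frac1u\log\int_0^1e^{ux}\,dx,\tag{3}$$
which increases strictly with $u$ by the power-mean inequality. The optimality of the two prices implies that $u$ is larger at $p_{k+1}^*$ than at $p_k^*$.

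### 3.2. The Ladder Policy

Fix $0<\psi<\Psi^*$. A *ladder* is a list of prices $q_1,\dots,q_R$, whose positions are called rungs. The link between rungs $r$ and $r+1$ carries a label $k(r)\in[m-1]$ and two numbers $s_r^-,s_r^+$ satisfying
$$0<s_r^-<s_r^+<1,\qquad C^{k(r)}_{s_r^+}(q_r)>\psi,\qquad C^{k(r)}_{s_r^-}(q_{r+1})>\psi.\tag{4}$$
Each model $j$ must also have a *home rung* with price $p_j^*$. All links below this rung must have labels less than $j$, and all links above it must have labels at least $j$.

**Lemma 1.** *A ladder exists for every $0<\psi<\Psi^*$.*

Let $\delta:=\min_r(s_r^+-s_r^-)$. Choose $L>0$ so large that
$$e^{-C_s^k(q)}+e^{-L\min\{s,1-s\}}\le e^{-\psi}\tag{5}$$
for each triple $(k,s,q)$ appearing in (4). Set $W_t:=2(L+1)B_t/\delta$.

The *ladder policy* starts on rung 1. It keeps one counter for each link adjacent to its current rung, and these counters are set to zero whenever it arrives on a rung. In period $t$, on rung $r$, it acts as follows:

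1. It posts $q_r$.
2. For each adjacent link, with label $k$ say, it computes the period's log-likelihood ratio of model $k+1$ against model $k$. It truncates this number to $[-LN_t,LN_t]$ and adds it to the link's counter.
3. It moves up if the upper counter is at least $W_t$. Otherwise, it moves down if the lower counter is at most $-W_t$. Otherwise, it stays.

The policy needs only each period's traffic and total sales.

**Theorem 1 (Risk of the Ladder Policy).** *Suppose Assumption 2 holds or $m=2$. Let $\Gamma:=2R(L+1)/\delta$. For every arrival pattern, model $j$, and $t\ge0$,*
$$\mathbb P_j\big(p_u\ne p_j^*\text{ for some }u>t\big)\le2\exp(\Gamma B_t-\psi S_t).$$

### 3.3. Optimality of the Bottleneck Rate

All our lower bounds rest on one observation. A policy with rate $\psi$ must post a model's optimal price whenever the data fit that model to within less than $\psi$ per customer. The next lemma turns this observation into a deterministic statement.

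**Lemma 2 (Forced Prices).** *Suppose $\psi>0$ is attainable on a class of patterns. For each large $M$, let $(N_1,\dots,N_J)$ have total $S_J\le(\log M)/(2\psi)$. Suppose that inserting a period of $M-S_J$ customers after any of these $J$ periods gives a pattern in the class. Let $y_u(p)$, for $u\in[J]$ and $p\in\mathcal P$, be sales levels from a finite set that does not depend on $M$. Fix $\psi'<\psi$ and $\eta>0$.*

*For all large $M$, there are prices $p_1,\dots,p_{J+1}$ such that, for every model $k$ and every $t\in[J]$ with $S_t\ge\eta\log M$,*
$$x_t(k):=\sum_{u\le t}N_u\,\mathrm{kl}\big(y_u(p_u),\mu_k(p_u)\big)\le\psi'S_t\quad\Longrightarrow\quad p_{t+1}=p_k^*.\tag{6}$$

To rule out a rate, we choose sales levels that force two different prices in the same period.

**Theorem 2 (Optimal Rate for a Single Rush).** *If Assumption 2 holds or $m=2$, then $\Psi_{\rm rush}=\Psi^*$.*

Definition 1 asks for a guarantee at every rush date. For policies that are not told the size of the season, the theorem also identifies the shortest warm-up that makes a rush harmless.

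**Corollary 1 (Critical Warm-up).** *Suppose Assumption 2 holds or $m=2$, and fix $a>0$. Let $\lceil a\log M\rceil$ one-customer periods be followed by one period containing all other customers. If $a\Psi^*>1$, a ladder policy has regret bounded in $M$. If $a\Psi^*<1$, no policy that is told neither $M$ nor $T$ has regret $M^{o(1)}$.*

**Remark 1.** The reduction to pairs of models fails without ordering, even if all curves are separated at all prices as in Remark 1 of CNPJ. For every $m$, there is such an instance with normal demand in which each pair of models alone has $\Psi_{\rm rush}\ge1/9$, while the full instance has $\Psi_{\rm rush}\le1/(m-1)$.

## 4. Comparison with the ARL and FTL Policies

In §4.1, we measure the loss from posting only prices in $\mathcal P^*$. In §4.2, we show that this loss disappears when arrivals are unrestricted. In §4.3, we compare both optimal rates with $\Psi(c)$.

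### 4.1. The Value of Intermediate Prices

For $\mathcal P^*\subseteq\mathcal Q\subseteq\mathcal P$, let $\Psi_{\rm rush}(\mathcal Q)$ be the optimal single-rush rate among policies confined to $\mathcal Q$. Theorem 2 applies with $\mathcal Q$ in place of $\mathcal P$.

FTL posts the optimal price of an estimated model, so it is confined to $\mathcal P^*$. Under Assumption 2, ARL posts the optimal price of the lowest model in its ambiguity set. It is therefore confined to $\mathcal P^*$ however that set is constructed.

**Proposition 1.** *The following hold.*

*(a) Under Assumption 2, $\Psi_{\rm rush}(\mathcal P^*)\ge\Psi_{\rm rush}/2$.*

*(b) In Table 1, $\liminf_{\varepsilon\to0}\Psi_{\rm rush}\ge\log2$, while $\Psi_{\rm rush}(\mathcal P^*)\le(\log2)/2$ for all small $\varepsilon$.*

*(c) For every $K\ge2$, there is a two-model Poisson instance with decreasing, strictly ordered demand curves in which $\Psi_{\rm rush}(\mathcal Q)<\Psi_{\rm rush}$ whenever $|\mathcal Q|\le K$.*

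Part (c) contrasts with a known decision date, for which one experimental price is always enough to distinguish two models at the optimal rate.

### 4.2. Unrestricted Arrival Patterns

A large period can carry the evidence from one model to another before the firm has a chance to post an intermediate price. The next definition describes how a sequence of such periods defeats a policy.

**Definition 3.** Consider a finite list of triples $(k_i,n_i,y_i)$, $i\in[I]$, each consisting of a model, a positive integer, and a sales level. Let
$$z_i(k):=\sum_{u\le i}n_u\big[\mathrm{kl}\big(y_u,\mu_k(p^*_{k_u})\big)-\psi\big].\tag{7}$$
The list is a *$\psi$-trap* if $z_i(k_{i+1})\le0$ for $1\le i<I$, and if $z_I(k)\le0$ and $z_I(k')\le0$ for two models with $p_k^*\ne p_{k'}^*$.

In a trap, the sales of each period force the next price, and the final sales force two prices at once.

*Lazy FTL* with parameter $n_0$ groups consecutive periods into blocks. It closes a block as soon as the block contains at least $n_0$ customers. Throughout each block, it posts the optimal price of a maximum-likelihood model computed from the closed blocks. It uses an arbitrary model in the first block.

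**Theorem 3 (Optimality of Lazy FTL).** *With no ordering assumption,*
$$\Psi_{\rm all}=\inf\{\psi\ge0:\text{ a }\psi\text{-trap exists}\}.$$
*For every $0<\psi<\Psi_{\rm all}$, there is an $n_0$ such that lazy FTL satisfies*
$$\mathbb P_j(p_t\ne p_j^*)\le e^{\psi n_0}e^{-\psi S_{t-1}}$$
*for every arrival pattern, model $j$, and period $t$.*

Thus neither ambiguity sets nor deliberate experiments can improve the rate that is guaranteed over all patterns. This rate has explicit bounds, and an exact formula for two models.

**Proposition 2.** *The following hold.*

*(a) With $(k,k')$ ranging over pairs with $p_k^*\ne p_{k'}^*$,*
$$\min_{k,k'}\ \max_s\ \min_{p\in\mathcal P^*}C_s^{k,k'}(p)\ \le\ \Psi_{\rm all}\ \le\ \min_{k,k'}\ \min_{p\in\mathcal P^*}C^{k,k'}(p).$$

*(b) If $m=2$, then $\Psi_{\rm all}=\Psi_{\rm rush}(\mathcal P^*)$.*

### 4.3. Normal Demand

Define
$$c_{\rm all}:=\min_{k,k':\,p_k^*\ne p_{k'}^*}\ \min_{p\in\mathcal P^*}|\mu_k(p)-\mu_{k'}(p)|,$$
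$$c_{\rm own}:=\min_{k:\,p_k^*\ne p_{k+1}^*}\ \min_{p\in\{p_k^*,p_{k+1}^*\}}|\mu_k(p)-\mu_{k+1}(p)|.$$

**Corollary 2.** *For normal demand with variance $v^2$, we have $\Psi_{\rm all}=c_{\rm all}^2/(8v^2)$. Under Assumption 2, we also have $\Psi_{\rm rush}=c_{\rm own}^2/(8v^2)$. The ladder and lazy FTL policies for normal demand keep their guarantees under any independent centered noise that is sub-Gaussian with parameter $v$.*

Over all patterns, the exponent of CNPJ is therefore optimal once $c$ is replaced by $c_{\rm all}$. For a single rush, it can be improved by an arbitrarily large factor. To see this, take prices $(1,2,4)$ and three models with means $(3,1,0)$, $(4,3,\varepsilon)$, and $(5,4,3)$, where $0<\varepsilon\le1$. Then $c=c_{\rm all}=\varepsilon$, whereas $c_{\rm own}=1$.

## 5. Conclusion

We have determined the optimal rate of demand learning for two classes of unknown arrival patterns, under stationary exponential-family demand. With ordered curves and a single rush, the rate is the bottleneck formula (2), and approaching it can require many prices that are optimal under no model. With unrestricted arrivals, lazy FTL approaches the optimal rate. We have not determined the single-rush rate for three or more unordered models. Time-varying demand and intermediate classes of patterns, such as those with bounded geometric growth, also remain open.

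## Electronic Companion

We first record the standard facts that we use, and then prove the statements in order.

**Theorem EC.1 (Chernoff 1952).** *If $\bar y$ is the average of $n$ independent draws from $F_\mu$, then $\mathbb P(n\,\mathrm{kl}(\bar y,\mu)>x)\le2e^{-x}$ for all $x\ge0$.*

We also use Ville's inequality: a nonnegative supermartingale started at $Y$ ever reaches 1 with probability at most $Y$.

In a natural exponential family, $\log(dF_{\mu'}/dF_\mu)$ is affine in the observation, and it is nondecreasing if $\mu'\ge\mu$. In particular, $F_\mu$ increases stochastically with $\mu$.

Fix models $k,k'$ and a price $p$. Write $C_s=C_s^{k,k'}(p)$, and let $\dot C_s$ be its derivative in $s$. The density proportional to $(f_k^p)^{1-s}(f_{k'}^p)^s$ belongs to the family. Call its mean $y^s(p)$. With $\xi=\log(f_{k'}^p/f_k^p)$, its log-ratio to $f_k^p$ is $s\xi+C_s$, and the mean of $\xi$ under it is $-\dot C_s$. Suppressing $p$, we obtain
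$$\mathrm{kl}(y^s,\mu_k)=C_s-s\dot C_s,\qquad \mathrm{kl}(y^s,\mu_{k'})=C_s+(1-s)\dot C_s.\tag{EC.1}$$
At the peak, both divergences equal $C^{k,k'}(p)$. For every sales level $y$, we also have
$$(1-s)\,\mathrm{kl}(y,\mu_k)+s\,\mathrm{kl}(y,\mu_{k'})=C_s+\mathrm{kl}(y,y^s)\ge C_s.\tag{EC.2}$$

**Proof of Lemma 1.** Fix $k$ with $p_k^*\ne p_{k+1}^*$. We build a chain of prices from $p_k^*$ to $p_{k+1}^*$ whose links have label $k$ and satisfy (4).

If $s^k(p_k^*)>s^k(p_{k+1}^*)$, use a single link with these two peaks as $s^+$ and $s^-$.

Otherwise, consider the open intervals $O_p:=\{s\in(0,1):C_s^k(p)>\psi\}$. By (2), they cover $[s^k(p_k^*),s^k(p_{k+1}^*)]$, and the intervals for $p_k^*$ and $p_{k+1}^*$ contain its respective endpoints. By connectedness, there is a chain from $p_k^*$ to $p_{k+1}^*$ in which consecutive prices have overlapping intervals. Choose two points $s^-<s^+$ in each overlap.

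Concatenate the chains in increasing order of $k$. The last price of one chain is the first price of the next, and we merge these into one rung. The merged rungs and the two end rungs are the required home rungs. ∎

**Proof of Theorem 1.** Fix the true model $j$. A *move* $e$ is a step from a rung to an adjacent rung. Let $d_e=1$ for an upward move and $d_e=-1$ for a downward move. Let $\chi_e$ be the counter that triggers $e$.

If $e$ crosses link $r$, let $s_e=s_r^+$ when it is upward and $s_e=s_r^-$ when it is downward. Define
$$\sigma_e:=\begin{cases}s_e&\text{if }j\le k(r),\\ s_e-1&\text{if }j>k(r).\end{cases}$$
Then $|\sigma_e|<1$. Moreover, $\sigma_ed_e>0$ for moves away from the home rung of $j$, and $\sigma_ed_e<0$ for moves toward it.

*Step 1: One period.* Let $e$ leave a rung with price $q$ across a link with label $k$, and let $\xi=\log(f_{k+1}^q/f_k^q)$. By definition,
$$\mathbb E_ke^{s_e\xi}=\mathbb E_{k+1}e^{(s_e-1)\xi}=e^{-C^k_{s_e}(q)}.$$
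Under Assumption 2, $\xi$ is nondecreasing in demand, so stochastic ordering gives $\mathbb E_je^{\sigma_e\xi}\le e^{-C^k_{s_e}(q)}$. For $m=2$, the display gives this inequality directly.

Let $X$ be the sum of $\xi$ over the $N_t$ customers of period $t$, and let $\bar X$ be its truncation. Then $e^{\sigma_e\bar X}\le e^{\sigma_eX}+e^{-|\sigma_e|LN_t}$. Using $\alpha^n+\beta^n\le(\alpha+\beta)^n$ and (5), we get
$$\mathbb E_je^{\sigma_e\bar X}\le e^{-\psi N_t}.\tag{EC.3}$$

*Step 2: A supermartingale.* Define $g$ on the rungs by letting $g(r+1)-g(r)$ be the average of $\sigma_e$ over the two moves across link $r$. Normalize so that $\max g=0$, which gives $g\ge-(R-1)$. On each link, the upward value of $\sigma_e$ exceeds the downward value by at least $\delta$. Hence every move $e$ from $r$ to $r'$ satisfies
$$g(r')-g(r)\le\sigma_ed_e-\delta/2.\tag{EC.4}$$

Let $r_t$ be the rung at the end of period $t$, after any move. At that time, define
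$$Y_t:=\sum_{e\text{ leaving }r_t}e^{\sigma_e\chi_e},\qquad Z_t:=e^{\psi S_t+g(r_t)W_t}\,Y_t.$$
Then $Z_0\le2$. Also $d_e\chi_e\le W_t$ for every move leaving $r_t$, because either no move was triggered or the counters were just reset.

Let $Z_t^-$ be the same expression as $Z_t$, evaluated after the counters are updated but before any move. Since $g\le0$ and $W_t\ge W_{t-1}$, inequality (EC.3) shows that the conditional mean of $Z_t^-$ given the first $t-1$ periods is at most $Z_{t-1}$.

If no move occurs, then $Z_t=Z_t^-$. Suppose move $e$ from $r$ to $r'$ occurs. Then $W_t\le d_e\chi_e\le W_t+LN_t$, so $\sigma_e\chi_e\ge\sigma_ed_eW_t-LN_t$. By (EC.4),
$$Z_t\le2e^{\psi S_t+g(r')W_t}\le2e^{LN_t-\delta W_t/2}Z_t^-\le Z_t^-,$$
where the last step uses $\delta W_t/2=(L+1)B_t$. Thus $Z_t$ is a supermartingale, and
$$\mathbb E_jY_t\le2e^{(R-1)W_t-\psi S_t}.\tag{EC.5}$$

*Step 3: Later errors.* If $r_t$ is not the home rung, the move toward home has $\sigma_ed_e\in(-1,0)$ and $d_e\chi_e\le W_t$. Hence $Y_t\ge e^{-W_t}$.

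If $r_t$ is the home rung, a later error requires leaving it. At that moment $\sigma_e\chi_e>0$ for the triggered move, so $\sum_ee^{\sigma_e\chi_e}\ge1$. By (EC.3), this sum is a supermartingale up to that moment. Ville's inequality bounds the conditional probability of leaving by $Y_t$.

In both cases, the conditional probability of an error after period $t$ is at most $e^{W_t}Y_t$. Taking expectations and using (EC.5) with $RW_t=\Gamma B_t$ completes the proof. ∎

**Proof of Lemma 2.** Let $\mathbf N^t$ be the pattern with the rush inserted after period $t$. Since $Me^{-\psi S_t}\ge\sqrt M$, the sum in (1) for this pattern is at most $2Me^{-\psi S_t}$ for large $M$. The rush has at least $M/2$ customers. A policy attaining $\psi$ therefore satisfies, uniformly in $t\in[J]$ and $k$,
$$\mathbb P_k(p_{t+1}\ne p_k^*)\le M^{o(1)}e^{-\psi S_t}.\tag{EC.6}$$
The patterns $\mathbf N^t$ and $\mathbf N^J$ have the same $M$, the same $T$, and the same first $t$ periods. Thus (EC.6) holds for every $t\in[J]$ on the single pattern $\mathbf N^J$.

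Run the policy on $\mathbf N^J$, but draw the demands of period $u\le J$ from $F_{y_u(p_u)}$. Call the resulting law $\mathbb Q$. Let $\Lambda_t(k)$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_k$ on the policy's random seed and the first $t$ periods.

Under $\mathbb Q$, the difference $\Lambda_t(k)-x_t(k)$ is a martingale with variance $O(\log M)$. Put $\gamma:=(\psi-\psi')\eta/2$. By Doob's maximal inequality, with probability tending to one this difference is at most $\gamma\log M$ for all $t$ and $k$.

On that event, a violation of (6) at $(t,k)$ implies
$$\Lambda_t(k)\le\psi S_t-\gamma\log M\quad\text{and}\quad p_{t+1}\ne p_k^*.$$
By a change of measure and (EC.6), these two conditions hold together with $\mathbb Q$-probability at most $M^{o(1)-\gamma}$. There are only $O(\log M)$ pairs $(t,k)$. For large $M$, some realized price sequence therefore has no violation. ∎

**Proof of Theorem 2.** *Attainability.* Use the ladder policy with $0<\psi<\Psi^*$. Let $\tau$ be a largest period, and write $\bar n=\bar n(M)$. By Theorem 1, the error probability in a period $u\le\tau$ is at most $2e^{\Gamma\bar n-\psi S_{u-1}}$. If $N_\tau\le\bar n$, this bound holds in every period and (1) follows.

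Otherwise, for $u>\tau$, apply Theorem 1 at both $t=\tau-1$ and $t=u-1$. The error probability in period $u$ is at most
$$2e^{\Gamma\bar n-\psi S_{\tau-1}}\min\big\{1,\ e^{\Gamma N_\tau-\psi(S_{u-1}-S_{\tau-1})}\big\}.$$
The numbers $S_{u-1}-S_{\tau-1}$ are distinct positive integers, so the minima sum to at most $(\Gamma N_\tau+1)/\psi$. Each of these periods has at most $\bar n$ customers. Their total regret is therefore $O(\bar ne^{\Gamma\bar n})\,N_\tau e^{-\psi S_{\tau-1}}$. Since $\bar ne^{\Gamma\bar n}=M^{o(1)}$, inequality (1) holds.

*Lower bound.* Suppose some $\psi>\Psi_k$ is attainable. We apply Lemma 2 with $J=\lfloor(\log M)/(2\psi)\rfloor$ one-customer periods and sales levels $y(p)$ that do not depend on the period. Let $t_0=\lceil\eta\log M\rceil$. By choosing $\eta$ small, we can make $t_0/J$ smaller than any given positive constant for large $M$. Below, $\kappa$ denotes a constant independent of $M$ and $\eta$.

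*Case 1: $\psi>H:=C^k(p_k^*)$.* Choose $\psi'\in(H,\psi)$. Let $y(p_k^*)=y^s(p_k^*)$ with $s=s^k(p_k^*)$, and let $y(p)=\mu_k(p)$ at all other prices.

By (EC.1), $x_t(k)\le Ht$ for all $t$. Thus (6) forces $p_{t+1}=p_k^*$ for $t_0\le t\le J$. It follows that
$$x_J(k+1)\le\kappa t_0+HJ\le\psi'J$$
for small $\eta$. Hence (6) also forces $p_{J+1}=p_{k+1}^*$, a contradiction. The case $\psi>C^k(p_{k+1}^*)$ is symmetric.

*Case 2: $\psi>H:=\max_pC_s^k(p)$ for some $s\in[s^k(p_k^*),s^k(p_{k+1}^*)]$.* Choose $\gamma>0$ with $\psi':=H+\gamma<\psi$. Let $y(p)=y^s(p)$ at every price, and define
$$\lambda_t:=-\sum_{u\le t}\dot C_s^k(p_u).$$
By (EC.1),
$$x_t(k)\le Ht+s\lambda_t,\qquad x_t(k+1)\le Ht-(1-s)\lambda_t.$$
For $t_0\le t\le J$, implication (6) therefore gives
$$\lambda_t\le\gamma t\ \Rightarrow\ p_{t+1}=p_k^*,\qquad \lambda_t\ge-\gamma t\ \Rightarrow\ p_{t+1}=p_{k+1}^*.\tag{EC.7}$$

By concavity and the location of $s$, we have $\dot C_s^k(p_k^*)\le0\le\dot C_s^k(p_{k+1}^*)$. So from $t_0$ onward, $\lambda_t$ cannot decrease when it is negative and cannot increase when it is positive. Its increments are bounded in absolute value by some $\kappa$. Hence $|\lambda_{t+1}|\le\max\{|\lambda_t|,\kappa\}$ for $t_0\le t<J$, and $|\lambda_J|\le\kappa t_0\le\gamma J$ for small $\eta$. Both implications in (EC.7) then apply at $t=J$, a contradiction. ∎

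**Proof of Corollary 1.** Put $\psi=1/a$. If $\psi<\Psi^*$, Theorem 1 bounds the error probability after $t$ one-customer periods by $2e^{\Gamma-\psi t}$. These bounds are summable, and the bound in the rush is at most $2e^\Gamma/M$. The regret is therefore bounded.

Conversely, suppose a policy that is told neither $M$ nor $T$ has regret $M^{o(1)}$. For large $t$, the choice $M=\lfloor e^{\psi t}\rfloor$ gives a warm-up of exactly $t$ periods. Hence $\mathbb P_k(p_{t+1}\ne p_k^*)\le e^{-\psi t+o(t)}$ after $t$ one-customer periods. This implies (EC.6), which is the only consequence of attainability used in the lower bound of Theorem 2. Therefore $\psi\le\Psi^*$. ∎

**Proof of Remark 1.** Take prices $1,\dots,m$, unit variance, and
$$\mu_k(p)=A/p+\mathbf 1\{p=k\}+\varepsilon k.$$
For large $A$ and small $\varepsilon>0$, the curves are decreasing, they are separated at every price, and $p_k^*=k$. Any two models differ by at least $1-\varepsilon m$ at both of their optimal prices. For normal demand, $C_s^{k,k'}(p)=s(1-s)(\mu_k(p)-\mu_{k'}(p))^2/2$. Theorem 2 thus gives each pair a rate of at least $(1-\varepsilon m)^2/8\ge1/9$.

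For the full instance, suppose $\psi>\psi':=1/(m-1)$ is attainable. Apply Lemma 2 with $J=\lfloor(\log M)/(2\psi)\rfloor$ one-customer periods and $y(p)=A/p$. For small $\varepsilon$, we have $\sum_k\mathrm{kl}(y(p),\mu_k(p))\le1$ at every price. Thus $\sum_kx_J(k)\le J$, and at least two models have $x_J(k)\le\psi'J$. This contradicts (6). ∎

**Proof of Proposition 1.** (a) Each curve is concave and vanishes at $0$ and $1$. Hence $C_s^k(p)\ge C^k(p)/2$ for all $s$ between $s^k(p)$ and $1/2$. For $s$ in the range in (2), apply this bound with $p=p_k^*$ if $s\le1/2$, and with $p=p_{k+1}^*$ otherwise. The third term in (2), restricted to $\mathcal P^*$, is therefore at least half the minimum of the first two.

(b) Omitting the superscript, we have
$$C_s(1)=C_{1-s}(5)=(1-s)\log2-\log\big[(1-\varepsilon)^s+\varepsilon^s\big].$$
For fixed $s\in(0,1)$, as $\varepsilon\to0$, we have $C_s(1)\to(1-s)\log2$ and $C_s(2)\to\infty$.

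Fix $a\in(0,1/4)$, and let $\psi=(1-2a)\log2$. For small $\varepsilon$, each of $C_a(1)$, $C_a(2)$, $C_{1-a}(2)$, and $C_{1-a}(5)$ exceeds $\psi$. By concavity, the curve for price 1 exceeds $\psi$ between its peak and $a$. The curve for price 2 does so on $[a,1-a]$, and the curve for price 5 does so between $1-a$ and its peak. Thus $\Psi_{\rm rush}\ge\psi$. Letting $a\to0$ proves the first claim.

Next, $C_{1/2}(1)=C_{1/2}(5)\le(\log2)/2<C_a(1)$. By concavity and symmetry, the peak for price 1 lies to the left of $1/2$ and the peak for price 5 lies to its right. Taking $s=1/2$ in (2), with the price set $\{1,5\}$, proves the second claim.

(c) For $\rho\in[2,3]$, let $w_s(\rho):=1-s+s\rho-\rho^s$ and $w(\rho):=\max_sw_s(\rho)$. At the price $w(\rho)/\sqrt\rho$, give the two models the Poisson means $1/w(\rho)$ and $\rho/w(\rho)$.

For $s\in(0,1)$, differentiation shows that $w_s(\rho)$ and $w_s(\rho)/\rho$ increase strictly in $\rho$. So the price increases with $\rho$ and both means decrease. The two revenues are $\rho^{-1/2}$ and $\rho^{1/2}$. Let $\mathcal P$ correspond to a finite grid of values of $\rho$ containing 2 and 3. These two values give the optimal prices.

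The curve at $\rho$ is $w_s(\rho)/w(\rho)$, and its peak has height 1. Its second derivative in $s$ lies between two negative constants that do not depend on $\rho$. By (3), the location of the peak increases strictly and continuously with $\rho$. As the grid is refined, the peaks become dense in the range in (2), so $\Psi_{\rm rush}\to1$.

Let $\ell>0$ be the length of that range. For any set $\mathcal Q$ of at most $K$ prices, some point of the range is at distance at least $\ell/(2K)$ from all their peaks. Hence $\Psi_{\rm rush}(\mathcal Q)\le1-\kappa/K^2$, where $\kappa>0$ does not depend on the grid. A sufficiently fine grid proves the claim. ∎

**Proof of Theorem 3.** Let $\Psi^\circ$ denote the infimum in the statement.

*Lower bound.* Suppose $\psi>\Psi^\circ$ is attainable. Choose $\psi_0<\psi'<\psi$ and a $\psi_0$-trap $(k_i,n_i,y_i)_{i\in[I]}$. Let $\kappa:=\max_{k,p}\mathrm{kl}(\mu_{k_1}(p),\mu_k(p))$, and choose a positive integer $A$ with $A(\psi'-\psi_0)\ge\kappa$. Put
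$$a:=\Big\lfloor\frac{\log M}{2\psi\,(1+A\sum_in_i)}\Big\rfloor.$$

Apply Lemma 2 to $a$ one-customer periods followed by $I$ periods of sizes $Aan_1,\dots,Aan_I$. Use the sales levels $\mu_{k_1}(p)$ in the first $a$ periods and $y_i$ in period $a+i$. Choose $\eta>0$ so that $a\ge\eta\log M$ for large $M$.

Since $x_a(k_1)=0$, implication (6) gives $p_{a+1}=p_{k_1}^*$. Suppose inductively that $p_{a+u}=p_{k_u}^*$ for all $u\le i$. Every model with $z_i(k)\le0$ then satisfies
$$x_{a+i}(k)\le\kappa a+\psi_0Aa\sum_{u\le i}n_u\le\psi'S_{a+i}.$$
For $i<I$, this forces $p_{a+i+1}=p_{k_{i+1}}^*$. For $i=I$, it forces two different prices, a contradiction.

*Attainability.* Let $0<\psi<\psi_0<\Psi^\circ$. The blocks of lazy FTL depend only on the arrival pattern. For block $i$, let $k_i$ be the model used, $n_i$ the number of customers, and $y_i$ their average demand. Define $z_i$ by (7) with $\psi_0$ in place of $\psi$. Log-likelihood ratios are affine in demand, so the maximum-likelihood model $k_{i+1}$ minimizes $z_i$.

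Let $j$ be the true model, and let $I\ge1$. We claim that
$$p_{k_{I+1}}^*\ne p_j^*\quad\Longrightarrow\quad z_I(j)>0.\tag{EC.8}$$
Suppose instead that $p_{k_{I+1}}^*\ne p_j^*$ and $z_I(j)\le0$. Then $z_I(k_{I+1})\le0$ as well. Let $i_0<I$ be the last index at which all coordinates of $z_{i_0}$ are nonnegative. Such an index exists because $z_0=0$. For $i_0<i<I$, we have $z_i(k_{i+1})=\min_kz_i(k)<0$.

Deleting the first $i_0$ blocks replaces $z_i$ by $z_i-z_{i_0}\le z_i$. The blocks $i_0+1,\dots,I$ therefore form a $\psi_0$-trap. This contradicts $\psi_0<\Psi^\circ$ and proves (EC.8).

Integrating the tail bound in Theorem EC.1 shows that, for $\varepsilon\in(0,1)$ and conditionally on earlier blocks,
$$\mathbb E_j\exp\big((1-\varepsilon)\,n_i\,\mathrm{kl}(y_i,\mu_j(p_{k_i}^*))\big)\le2/\varepsilon.$$
Let $V:=\sum_{i\le I}n_i\ge In_0$. Markov's inequality gives
$$\mathbb P_j(z_I(j)>0)\le(2/\varepsilon)^Ie^{-(1-\varepsilon)\psi_0V}\le e^{-\psi V},$$
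provided that $\varepsilon$ and $n_0$ are chosen with $(1-\varepsilon)\psi_0-n_0^{-1}\log(2/\varepsilon)\ge\psi$.

Every period $t$ in block $I+1$ has $S_{t-1}<V+n_0$, so the stated bound follows from (EC.8). In the first block, the bound is trivial. Multiplying by $N_t$ and summing gives (1). Hence $\Psi_{\rm all}=\Psi^\circ$. ∎

**Proof of Proposition 2.** (a) Suppose a $\psi$-trap ends with the models $k,k'$. For every $s$, inequality (EC.2) gives
$$0\ge(1-s)z_I(k)+sz_I(k')\ge\Big(\min_{p\in\mathcal P^*}C_s^{k,k'}(p)-\psi\Big)\sum_in_i.$$
This proves the first inequality. For the second, take a single triple whose price is $p\in\mathcal P^*$ and whose sales level is $y^s(p)$ at the peak. By (EC.1), it is a $C^{k,k'}(p)$-trap.

(b) Let $s_1^*$ and $s_2^*$ be the peaks for $p_1^*$ and $p_2^*$. By Theorem 3, every rate below $\Psi_{\rm all}$ is attained by a policy confined to $\mathcal P^*$. Hence $\Psi_{\rm all}\le\Psi_{\rm rush}(\mathcal P^*)$.

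For the reverse inequality, let $0\le\psi<\Psi_{\rm rush}(\mathcal P^*)$. There are $s_1\ge s_2$ with $C_{s_1}(p_1^*)>\psi$ and $C_{s_2}(p_2^*)>\psi$. Indeed, if $s_1^*\ge s_2^*$, take the peaks. Otherwise, the two open intervals on which the curves exceed $\psi$ cover $[s_1^*,s_2^*]$ and contain its respective endpoints, so they share a point.

Suppose a $\psi$-trap exists, and define
$$\phi_i:=\max_{k\in\{1,2\}}\big[(1-s_k)z_i(1)+s_kz_i(2)\big].$$
Since $s_1\ge s_2$, this maximum is attained at any $k$ that minimizes $z_i(k)$. By (EC.2), a triple with model $k$ strictly increases the $k$th expression in the maximum. As $z_0=0$, we get $\phi_1>0$.

If $\phi_i>0$ and $z_i(k_{i+1})\le0$, the other coordinate of $z_i$ is positive. Then $k_{i+1}$ minimizes $z_i$, and so $\phi_{i+1}>\phi_i$. By induction $\phi_I>0$, which is impossible when both coordinates of $z_I$ are nonpositive. No $\psi$-trap exists, and Theorem 3 completes the proof. ∎

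**Proof of Corollary 2.** For normal demand,
$$C_s^{k,k'}(p)=\frac{s(1-s)\,(\mu_k(p)-\mu_{k'}(p))^2}{2v^2},$$
so every peak is at $1/2$. The two bounds in Proposition 2(a) both equal $c_{\rm all}^2/(8v^2)$. In (2), the third term is at least each of the first two, so Theorem 2 gives $\Psi_{\rm rush}=c_{\rm own}^2/(8v^2)$.

The guarantees for the two policies use the noise distribution only through the bound on $\mathbb E_je^{\sigma_e\xi}$ in the proof of Theorem 1 and through Theorem EC.1. Here $\xi$ is affine in demand and $\mathrm{kl}(y,\mu)=(y-\mu)^2/(2v^2)$. Both bounds therefore remain valid whenever the moment generating function of the noise is at most that of a centered normal variable with variance $v^2$. ∎
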